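\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1truein]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\indic}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\rm op}}
\newcommand{\fnorm}[1]{\left\|#1\right\|_{\rm F}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{Statistical Limits and Planted-Clique Hardness\\ of Permutation Synchronization}
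\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation synchronization asks for $n$ permutations of $d$ points from pairwise measurements, each available with probability $p$ and corrupted by Gaussian noise of level $\sigma$. The optimality guarantees for spectral and iterative methods require $np/\sigma^2$ to grow polynomially in $d$. We investigate whether this requirement is statistical or computational. First, we determine the mutual information on every connected measurement graph, with relative error $O(1/\sqrt{\log d})$ uniformly in $n$ and $\sigma$, in terms of a packing of spanning trees. When $d\to\infty$ and $np\gg\log n$, this gives an all-or-nothing transition at $np/\sigma^2=4\log d$. Second, we assume the partite hypergraph planted clique conjecture and take $n\le d^{O(1)}$ and $\sigma\ge\log^5d$. We prove that no polynomial-time estimator finds a non-vanishing fraction of the correspondences when $n/\sigma^2\le d^{1/2-\epsilon}$, even with no missing data. The partite conjecture for ordinary graphs suffices when $n^2/\sigma^2\le d^{1/2-\epsilon}$. The reduction hides a second, equally valid solution on top of a known one. It does not reach the range between $d^{1/2}$ and $d$.
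\end{abstract}

\section{Introduction}\label{sect:intro}
Suppose that the same $d$ points appear in $n$ views, each time in an unknown order. Permutation synchronization recovers the correspondences from noisy comparisons between pairs of views. It is a basic step in multi-view matching, and it rests on the idea that many inaccurate comparisons can correct one another. Spectral methods \cite{pachauri,ling,nguyen} and iterative methods \cite{gao,huroyan} exploit this redundancy efficiently. For Gaussian noise and fixed $d$, the methods of \cite{nguyen,gao} are minimax optimal. In applications $d$ is often large, and these guarantees deteriorate polynomially with it. This paper asks how much the redundancy is worth when $d$ is large, and how much of it an efficient algorithm can use.

\paragraph{Problem Formulation.}
We use the model of Nguyen and Zhang \cite{nguyen}. Let $\Pi_d$ be the set of $d\times d$ permutation matrices, let $Z_1^*,\ldots,Z_n^*\in\Pi_d$ with $n\ge2$, and let $G=([n],E)$ be a known measurement graph. For each edge $\{j,k\}\in E$ with $j<k$, one observes
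\begin{equation}\label{eqn:model}
X_{jk}=Z_j^*Z_k^{*\top}+\sigma W_{jk},
\end{equation}
where all entries of the matrices $W_{jk}$ are independent $\calN(0,1)$ variables. We set $X_{kj}=X_{jk}^\top$. In \cite{nguyen}, each pair is an edge independently with probability $p$, which we write as $G\sim G(n,p)$. A \emph{track} is a set of $n$ mutually corresponding points, one from each view.

We take the $Z_j^*$ to be independent and uniform. This is equivalent to the minimax formulation, since an estimator can begin by shuffling each view at random. The quality of an estimator $\hat Z\in\Pi_d^n$ is the fraction of correspondences that it gets right:
\begin{equation}\label{eqn:acc}
\acc(\hat Z,Z^*):=\frac{2}{n(n-1)d}\sum_{j<k}\inner{\hat Z_j\hat Z_k^\top}{Z_j^*Z_k^{*\top}}.
\end{equation}
Random guessing has expected accuracy $1/d$. The loss in \cite{nguyen} is $\ell(\hat Z,Z^*)=\min_{P\in\Pi_d}\frac1n\sum_j\mathbb{I}\{\hat Z_j\ne Z_j^*P^\top\}$. Counting pairs of correct blocks gives $\ell\ge1-1/n-\sqrt{\acc}$. Vanishing accuracy therefore forces an essentially maximal loss.

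\paragraph{Spectral Methods.}
Nguyen and Zhang round the leading eigenvectors of the data matrix against an anchor that is obtained by clustering. They prove the bound $\exp(-(1-o(1))np/(2\sigma^2))+n^{-8}$ on the expected loss, whose exponent is optimal. Among other conditions, they need $np/\sigma^2\gg d^3$. For $p=1$, the iterative method of Gao and Zhang \cite{gao} attains the same exponent when $n/\sigma^2\gg d\log d$.

The exponent does not involve $d$, yet both methods ask for a signal-to-noise ratio that is polynomial in $d$. This could reflect a lack of information in the data, a weakness of these particular methods, or an obstacle to all efficient algorithms. We rule out the first explanation. Under a standard hardness conjecture, we establish the third.

\paragraph{Statistical and Computational Limits.}
Theorem \ref{thm:intro} summarizes our results for random graphs. Throughout the paper, $d\to\infty$ and $n,p,\sigma$ may depend on $d$. The hardness assumption is Conjecture \ref{conj:pc} below, due to Brennan and Bresler \cite{bb}.

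\begin{theorem}\label{thm:intro}
Let $G\sim G(n,p)$ and fix $\epsilon\in(0,1/2)$.
\begin{enumerate}[(i)]
\item Assume $np/\log n\to\infty$. If $np/\sigma^2\le(4-\epsilon)\log d$, then every estimator has $\E\,\acc(\hat Z,Z^*)\to0$. If $np/\sigma^2\ge(4+\epsilon)\log d$, then some estimator has $\E\,\acc(\hat Z,Z^*)\to1$.
\item Assume the partite hypergraph planted clique conjecture for every fixed order. Assume also that $n\le d^{O(1)}$ and $\sigma\ge\log^5d$. If $n/\sigma^2\le d^{1/2-\epsilon}$, then every polynomial-time estimator has $\E\,\acc(\hat Z,Z^*)\to0$.
\end{enumerate}
\end{theorem}

For example, take $p=1$ and $\sigma=\log^5d$. Then $5\log^{11}d$ views determine almost all correspondences. Under the conjecture, an efficient algorithm finds almost none of them from $d^{1/2-\epsilon}$ views. Hence the polynomial conditions in \cite{nguyen,gao} cannot be replaced by $np/\sigma^2\ge d^{c}$ with $c<1/2$, whichever efficient method is used.

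Both parts have stronger forms. Theorem \ref{thm:hard} also gives hardness, in a smaller range, from the partite conjecture for ordinary graphs. Theorem \ref{thm:graph} is non-asymptotic and gives the mutual information on every connected graph. It also identifies which edges can be recovered, up to an explicit weighted error.

Part (ii) has limitations. It stops at $d^{1/2}$, whereas the algorithm of \cite{gao} starts at about $d$, and we do not close this range. It is also stated in terms of $n/\sigma^2$ and not $np/\sigma^2$, so it weakens when $p$ is polynomially small. For $p=1$ and $n\le d^{1/2-\epsilon}$, however, it determines the noise level that efficient algorithms can tolerate up to a polylogarithmic factor (see Section \ref{sec:hard}).

\paragraph{Related Literature.}
For a fixed group on the complete graph, the limiting mutual information was found by Yang, Wee and Fan \cite{yang}. On general graphs, information percolation \cite{abbe,polyanskiy} gives impossibility results. The work closest to Theorem \ref{thm:graph} is that of Wang and Hu \cite{wang}, which follows \cite{wee} and treats a different model in which each view carries feature vectors. For a fixed number of views, they show that matchability is governed by a minimum over partitions of the views. For weak correlations they identify this minimum with a spanning tree packing number, obtain the same constant $4$, and extend achievability to a subpolynomial number of views. Their achievability proof is a union bound over partitions. Ours uses concavity of the mutual information, which places no restriction on $n$ or on the graph. Related thresholds appear in multi-graph alignment \cite{vassaux} and in Potts models with many states \cite{angles}. Passing from mutual information to an all-or-nothing transition is a known technique \cite{niles}.

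Computational gaps for related problems have been supported by low-degree polynomial calculations, for instance for feature matching \cite{even} and orthogonal synchronization \cite{li}. We know of no earlier reduction from planted clique to the model (\ref{eqn:model}). The difficulty is that the tracks cover \emph{all} points. Kothari, Vempala, Wein and Xu \cite{kothari} met the same difficulty for planted colorings: their reduction needs some vertices to stay uncovered, and they leave the full cover open. We use several existing tools, namely the conversion of bits to Gaussians and Gaussian cloning \cite{ma,bbh}, and the completion and linear transformation of planted tensors \cite{bb}. Exchangeable solutions are a familiar device in information-theoretic lower bounds; see for example \cite{steinhardt}. Our contribution is to make the second solution computationally invisible to someone who knows the first.

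\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The identity and all-ones matrices are $I_d$ and $J_d$, and $\one$ is an all-ones vector or tuple. The operator norm, Frobenius norm and entrywise inner product are $\opnorm{\cdot}$, $\fnorm{\cdot}$ and $\inner{\cdot}{\cdot}$. The $(t,t')$ entry of $X_{jk}$ is $X_{jk}(t,t')$. Entropy $H$ and mutual information $I$ use natural logarithms. Algorithms are randomized and may depend on the numerical parameters of the problem. As is customary for Gaussian reductions, they compute with real numbers and sample Gaussians at unit cost.

\section{A Reduction from Planted Clique}\label{sect:algo}
This section states the hardness assumption and gives the reduction. Section \ref{sec:intuition} explains the ideas behind it.

Consider $K$ disjoint parts with $N$ vertices each, and fix $R\ge2$. Under $H_0$, every set of $R$ vertices from distinct parts is a hyperedge independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each part, and all hyperedges among the chosen vertices are added.

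\begin{conjecture}[$\PC_R$]\label{conj:pc}
For any fixed $\delta>0$ and any sequence with $N\to\infty$ and $K\le N^{1-\delta}$, no polynomial-time test distinguishes $H_0$ from $H_1$ with both error probabilities tending to zero.
\end{conjecture}

This is a weak form of \cite[Conjecture 2.3]{bb}. The case $R=2$ is the partite planted clique conjecture, and $R\ge3$ gives its hypergraph versions.

We work with a Gaussian form of the problem. Let $K\ge2$, $V=[K]\times[N]$ and $\mu=(\log N)^{-2}$. A \emph{secret} is a vector $x\in[N]^K$ with $x_1=x_2=1$. A tuple of elements of $V$ is \emph{planted} if each of its entries has the form $(a,x_a)$. Under $\p_0$, the tensor $Y\in\R^{V^R}$ has independent $\calN(0,1)$ entries. Under $\p_x$, we add $\mu$ to every entry indexed by a planted tuple. Let $\p_1$ be the uniform mixture of the $\p_x$. Lemma \ref{lem:source} shows that $\p_0$ and $\p_1$ are computationally indistinguishable under $\PC_R$.

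The reduction has integer parameters $b\ge1$, $h\ge0$ and $L\ge2$. We require and define
\begin{equation}\label{eqn:param}
(KN)^b\le d,\qquad n\le LK^h,\qquad R:=2b+2h,\qquad B:=K^b,\qquad Q:=L\vee N^h.
\end{equation}
The secret is used in two ways.

First, it selects tracks. Identify $V^b$ with a subset of $[d]$. The \emph{slot} $a(t)\in[K]^b$ of $t\in V^b$ is the tuple of first coordinates of its entries. The set $S_x$ of planted tuples in $V^b$ has exactly one element in each of the $B$ slots. It always contains the two known elements
\[
t_1:=((1,1),\ldots,(1,1)),\qquad t_2:=((2,1),\ldots,(2,1)).
\]

Second, it selects seeds. Divide the views into groups of size at most $L$, indexed by $i\in[K]^h$, with views $1$ and $2$ in group $\one$. A \emph{seed} is a tuple $y\in[N]^h$. The pair $(i,y)$ is read as an element of $V^h$. It is planted exactly when $y$ equals $x_i:=(x_{i_1},\ldots,x_{i_h})$. In particular, the planted seed of group $\one$ is $\one$. When $h=0$ there is one group and one seed. Let $E_{ii'}$ be the set of pairs $j<k$ with $j$ in group $i$ and $k$ in group $i'$.

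\begin{algorithm}[ht]
\SetAlgoLined
\KwIn{A tensor $Y\in\R^{V^R}$}
\KwOut{Matrices $X_{jk}\in\R^{d\times d}$ for all $1\le j<k\le n$}
\nl For each view $j$ and seed $y$, draw an independent uniform permutation $\pi_{j,y}$ of the slots, conditioned only on $\pi_{1,\one}(a(t_1))=\pi_{2,\one}(a(t_2))$\;
\nl For all groups $i,i'$ and slots $a,a'$, form the matrix with rows $(j,k)\in E_{ii'}$, columns indexed by pairs of seeds, and entries
\[
\Phi^{ii'}_{aa'}\big((j,k),(y,y')\big):=\indic{\pi_{j,y}(a)=\pi_{k,y'}(a')}-1/B.
\]
If one of these matrices has operator norm above $\mu\sigma$, return zeros\;
\nl For all groups $i,i'$ and all $t,t'\in V^b$, let $\Phi=\Phi^{ii'}_{a(t)a(t')}$ and $Y^{ii'}_{tt'}=(Y_{t,t',(i,y),(i',y')})_{y,y'}$. With a fresh standard Gaussian vector $\xi$, set
\[
\big(X_{jk}(t,t')\big)_{(j,k)\in E_{ii'}}:=\indic{t=t'}\one+\mu^{-1}\Phi Y^{ii'}_{tt'}+\big(\sigma^2I-\mu^{-2}\Phi\Phi^\top\big)^{1/2}\xi.
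\]
Draw each remaining entry $X_{jk}(t,t')$ independently from $\calN(\indic{t=t'},\sigma^2)$.
\caption{Hiding a second solution.\label{alg:main}}
\end{algorithm}

\subsection{Intuition}\label{sec:intuition}
A natural attempt is to let the hidden clique be one track and to generate the other $d-1$ tracks ourselves. This cannot work, because $d-1$ tracks determine the last one. We therefore generate \emph{all} $d$ tracks ourselves, and use the hidden clique to make them ambiguous.

Start from $Z_j^*=I_d$ for all $j$. Take a set $S\subset[d]$ of $B$ tracks and permutations $g=(g_1,\ldots,g_n)$ of $S$. These regroup the points of the chosen tracks into $B$ new tracks. Superposing the old and new tracks gives the mean
\begin{equation}\label{eqn:theta}
\Theta(S,g)_{jk}(t,t'):=\indic{t=t'}+\indic{t,t'\in S}\left(\indic{g_j(t)=g_k(t')}-\frac1B\right).
\end{equation}
This array contains two complete solutions, which differ on $S$. For random $g$ they play symmetric roles, so an estimator has no reason to prefer the old one. Now suppose that the second term in (\ref{eqn:theta}) is invisible to efficient algorithms that know the old solution. Then a successful efficient estimator must behave as though the term were absent, and so it must prefer the old solution. The two conclusions are incompatible.

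It remains to generate the second term from $Y$. If the reduction knows $g$, then each pair of tracks in $S$ carries a known pattern of squared norm about $n^2/B$. This must be at most about $\sigma^2$, which is the case $h=0$. To go further, we also keep $g$ secret, by letting each of about $\sqrt n$ groups of views choose among about $\sqrt n$ seeds. The patterns of different seeds are nearly orthogonal, and the requirement improves to $n/B\lesssim\sigma^2$. Since the conjecture allows $B$ to be almost $\sqrt d$, we reach $n/\sigma^2\approx\sqrt d$.

The following heuristic, which is not used in the proofs, suggests that this construction goes no further. The sum of squares of all entries should detect the second term when $Bn/\sigma^2\gg d$. The sum of squares between two tracks should detect it when $n/\sigma^2\gg B$. One of these conditions holds whenever $n/\sigma^2\gg\sqrt d$.

\section{Theoretical Guarantees}\label{sect:analysis}
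We first state the two properties of the reduction and the resulting lower bound. We then turn to the statistical limit.

\subsection{Accuracy and Symmetry of the Reduction}
For a set $S$ containing $t_1\ne t_2$, let $\mathcal M_S$ be the law of $(\Theta(S,g)_{jk}+\sigma W_{jk})_{j<k}$, with $g$ drawn as follows. The permutation $g_1$ is the identity, and $g_2,\ldots,g_n$ are independent uniform permutations of $S$ conditioned on $g_2(t_2)=t_1$. Point $t_1$ of view $1$ then has two partners in view $2$: its old partner $t_1$ and its new partner $t_2$. Let $\mathcal M_0$ be the law of $(I_d+\sigma W_{jk})_{j<k}$.

\begin{proposition}\label{prop:law}
Fix $b$ and $h$. Assume (\ref{eqn:param}), $n\vee L\le d^{O(1)}$, $N\to\infty$, and
\begin{equation}\label{eqn:cond}
\frac{\sigma^2}{(Q^2/B+1)\log^9d}\to\infty.
\end{equation}
If $Y\sim\p_0$, the output of Algorithm \ref{alg:main} is within total variation distance $o(1)$ of $\mathcal M_0$. If $Y\sim\p_x$, it is within $o(1)$ of $\mathcal M_{S_x}$, uniformly in $x$.
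\end{proposition}

For permutations $\gamma=(\gamma_1,\ldots,\gamma_n)$ of $[d]$, define the relabeled array $X^\gamma$ by $X^\gamma_{jk}(\gamma_j(t),\gamma_k(t'))=X_{jk}(t,t')$. A \emph{matching rule} is a randomized map from $X$ to a permutation $f_X$ of $[d]$, read as a matching from view $1$ to view $2$. It is \emph{equivariant} if $f_{X^\gamma}$ has the law of $\gamma_2\circ f_X\circ\gamma_1^{-1}$ for all $X$ and $\gamma$.

\begin{proposition}\label{prop:sym}
If $f$ is equivariant and $X\sim\mathcal M_S$, then $\p(f_X(t_1)=t_1)=\p(f_X(t_1)=t_2)$.
\end{proposition}

\subsection{Computational Lower Bound}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/2)$ and $\alpha\ge1$. Let $2\le n\le d^\alpha$ and $\sigma\ge\log^5d$, and let all pairs be observed. Assume one of the following:
\begin{enumerate}[(a)]
\item $\PC_2$ holds, and $n^2/\sigma^2\le d^{1/2-\epsilon}$;
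\item $\PC_R$ holds for every fixed $R$, and $n/\sigma^2\le d^{1/2-\epsilon}$.
\end{enumerate}
Then every estimator that runs in time polynomial in $n$ and $d$ has $\E\,\acc(\hat Z,Z^*)\to0$.
\end{theorem}

An estimator that sees all pairs can delete each one with probability $1-p$. Hence Theorem \ref{thm:hard} holds for every $p$, which gives Theorem \ref{thm:intro}(ii).

For few views the bound is nearly tight. Let $p=1$ and $n\le d^{1/2-\epsilon}$. If $\sigma^{-2}\ge(2+\epsilon)\log d$, then the largest entry in a row of $X_{1k}$ is the correct one with probability $1-o(1)$. Matching each view separately to view $1$ then has accuracy $1-o(1)$. Under the conjecture in (b), all efficient methods fail once $\sigma\ge\log^5d$. Thus joint matching improves the noise tolerance of efficient methods by at most a polylogarithmic factor. Without computational constraints, it multiplies the tolerable $\sigma^2$ by $(1+o(1))n/2$, as the next result shows.

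\subsection{Statistical Limit on an Arbitrary Graph}
Let $G$ be connected. Among all random spanning trees $T$ of $G$, choose one that minimizes $\sum_e\p(e\in T)^2$, and call $\theta_e:=\p(e\in T)$ the \emph{load} of $e$. The loads are unique by strict convexity, and they sum to $n-1$. They are classical in combinatorial optimization \cite{fujishige,thorup}. A bridge has load $1$, and an edge in a well-connected region has a small load. Define
\begin{align*}
w&:=\frac{d-1}{2\sigma^2\log d!}=\frac{1+o(1)}{2\sigma^2\log d},\\
m_{jk}&:=\frac1{d-1}\,\E\fnorm{Z_j^*Z_k^{*\top}-\E[Z_j^*Z_k^{*\top}\mid X]}^2\in[0,1].
\end{align*}
The number $w$ bounds the information in one measurement, in units of the entropy of one permutation. The error $m_{jk}$ equals $0$ for perfect recovery and $1$ when the data do not improve on the prior mean.

\begin{theorem}\label{thm:graph}
Let $\eta_d=8/\sqrt{\log d}$. For all $n,d\ge2$, all $\sigma>0$ and every connected graph $G$,
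\begin{equation}\label{eqn:mi}
(1-\eta_d)\sum_{e\in E}(w\wedge\theta_e)\le\frac{I(Z^*;X)}{\log d!}\le\sum_{e\in E}(w\wedge\theta_e),
\end{equation}
and
\begin{equation}\label{eqn:aon}
\sum_{e:\,\theta_e<w}(w-\theta_e)\,m_e+\sum_{e:\,\theta_e>w}(\theta_e-w)(1-m_e)\le\eta_d\,(n-1).
\end{equation}
\end{theorem}

Inequality (\ref{eqn:aon}) says that, in a weighted average sense, each edge has its own all-or-nothing transition at $\sigma^{-2}=2\theta_e\log d$. For a fixed graph this holds for every single edge as $d\to\infty$. The rest of the graph therefore multiplies the effective signal-to-noise ratio of $e$ by $1/\theta_e$. On an edge-transitive graph, uniqueness gives $\theta_e=(n-1)/|E|$. The gain is about $2$ on a large square torus and exactly $n/2$ on the complete graph. On $G(n,p)$ with $np\gg\log n$, most loads are close to $2/(np)$, which explains the constant $4$ in Theorem \ref{thm:intro}.

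\section{Proofs}

\subsection{Preliminaries and Useful Inequalities}
We use two published results. The first is the matrix Chernoff inequality.

\begin{lemma}[\cite{tropp}, Theorem 1.1]\label{lem:chernoff}
Let $D_i$ be finitely many independent positive semidefinite $q\times q$ matrices with $\opnorm{D_i}\le\beta$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\sum_i\E D_i$. For $\delta\in[0,1]$ and $z\ge e\mu_+$,
\begin{align*}
\p\Big(\lambda_{\min}\Big(\sum_iD_i\Big)\le(1-\delta)\mu_-\Big)&\le q\,e^{-\delta^2\mu_-/(2\beta)},\\
\p\Big(\lambda_{\max}\Big(\sum_iD_i\Big)\ge z\Big)&\le q\,(e\mu_+/z)^{z/\beta}.
\end{align*}
\end{lemma}

If the $D_i$ are not bounded by $\beta$, we can apply the second bound to $D_i\mathbb{I}\{\opnorm{D_i}\le\beta\}$. This truncation only decreases the mean in the semidefinite order. Since $e/6<1/2$, for every $\Lambda>0$ we obtain
\begin{equation}\label{eqn:trunc}
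\p\Big(\max_i\opnorm{D_i}\le\beta\ \text{ and }\ \Big\|\sum_iD_i\Big\|_{\rm op}>6\Big\|\sum_i\E D_i\Big\|_{\rm op}+\beta\Lambda\Big)\le q\,2^{-\Lambda}.
\end{equation}

\begin{lemma}[\cite{guo,payaro}]\label{lem:concave}
Let $\Xi\in\R^q$ be a finitely supported random vector. Observe $\Upsilon_i=\sqrt{s_i}\,\Xi_i+\xi_i$ with independent standard Gaussian noise, and let $\Sigma=\mathrm{Cov}(\Xi\mid\Upsilon)$. The function $s\mapsto I(\Xi;\Upsilon)$ is continuous and concave on $[0,\infty)^q$. In the interior, its first derivatives are $\frac12\E\Sigma_{ii}$ and its second derivatives are $-\frac12\E\Sigma_{ii'}^2$.
\end{lemma}

The concavity follows from the last formula and the Schur product theorem. The next three lemmas are proved in Section \ref{sec:helper}.

\begin{lemma}\label{lem:source}
Fix $R\ge2$ and $\delta>0$, and assume $\PC_R$. If $N\to\infty$ and $2\le K\le N^{1-\delta}$, then every polynomial-time test $\psi$ satisfies $\p_0(\psi(Y)=1)-\p_1(\psi(Y)=1)\to0$.
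\end{lemma}

\begin{lemma}\label{lem:norm}
Let $c(j,y)$ and $c'(k,y')$, for $j,k,y,y'\in[Q]$, be independent and uniform on $[B]$. Let $\Phi$ be the $Q^2\times Q^2$ matrix with entries $\Phi((j,k),(y,y'))=\indic{c(j,y)=c'(k,y')}-1/B$. For every $\Lambda\ge1$, with probability at least $1-6Q^2B2^{-\Lambda}$,
\[
\opnorm{\Phi}^2\le133\,(Q^2/B+1)\Lambda^4.
\]
\end{lemma}

\begin{lemma}\label{lem:loads}
Let $G$ be connected. For every $z$, the sum of the loads in $E_z:=\{e:\theta_e\le z\}$ equals the number of edges in a maximal forest of $([n],E_z)$. Moreover, $\max_e\theta_e\le2/\lambda_G$, where $\lambda_G$ is the second smallest eigenvalue of the Laplacian of $G$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:law}}
We first show that Step 2 stops with probability $o(1)$. Ignore the conditioning in Step 1 for the moment. Let $A,A'$ be disjoint sets of at most $L$ views, and fix slots $a,a'$. The labels $\pi_{j,y}(a)$ for $j\in A$ and $\pi_{k,y'}(a')$ for $k\in A'$ are independent and uniform. Hence the rows of $\Phi^{ii'}_{aa'}$ that lie in $A\times A'$ form a submatrix of a matrix as in Lemma \ref{lem:norm}.

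If $i\ne i'$, one such product $A\times A'$ contains all rows. If $i=i'$, number the views of the group in increasing order by binary strings. For each binary digit, let $A$ be the views where it is $0$ and $A'$ those where it is $1$. Every pair $j<k$ lies in one of these $\lceil\log_2L\rceil$ products. The squared operator norm of a matrix is at most the sum of those of row blocks that cover it.

There are $d^{O(1)}$ matrices, and $Q,B\le d^{O(1)}$. The conditioning event has probability $1/B$, so conditioning multiplies failure probabilities by at most $B$. Take $\Lambda=C\log d$ for a large constant $C$. With probability $1-o(1)$, all the matrices satisfy
\[
\|\Phi^{ii'}_{aa'}\|_{\rm op}^2=O\big((Q^2/B+1)\log^5d\big).
\]
Since $\mu^{-2}\le\log^4d$, condition (\ref{eqn:cond}) makes this smaller than $\mu^2\sigma^2$.

Now fix permutations $\pi_{j,y}$ for which Step 2 does not stop. The vectors $Y^{ii'}_{tt'}$ use disjoint entries of $Y$. So under $\p_0$ or $\p_x$, the vectors in Step 3 are independent Gaussians with covariance
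\[
\mu^{-2}\Phi\Phi^\top+(\sigma^2I-\mu^{-2}\Phi\Phi^\top)=\sigma^2I.
\]
Under $\p_0$ the mean of $X_{jk}$ is $I_d$. Under $\p_x$ the mean of $Y^{ii'}_{tt'}$ vanishes unless $t,t'\in S_x$. In that case it is $\mu$ times the unit vector at $(x_i,x_{i'})$, and
\[
\E X_{jk}(t,t')=\indic{t=t'}+\indic{\pi_{j,x_i}(a(t))=\pi_{k,x_{i'}}(a(t'))}-1/B.
\]
Identify $S_x$ with the set of slots through $a(\cdot)$. For $j$ in group $i$, put $g_j=\pi_{1,\one}^{-1}\circ\pi_{j,x_i}$. The mean of $X$ is then $\Theta(S_x,g)$. Under the law in Step 1, $g_1$ is the identity and $g_2,\ldots,g_n$ are independent and uniform subject to $g_2(t_2)=t_1$. Both total variation distances are therefore at most the stopping probability, which does not depend on $x$. \qed

\subsection{Proof of Proposition \ref{prop:sym}}
Extend permutations of $S$ to $[d]$ by the identity. For a fixed $g$ with $g_1$ the identity, let $X=\Theta(S,g)+\sigma W$ and define
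\[
u(g):=\p\big(f_X(t_1)=t_1\big),\qquad v(g):=\p\big(f_X(t_1)=g_2^{-1}(t_1)\big).
\]
We must show that $\E u(g)=\E v(g)$ for the random $g$ in the definition of $\mathcal M_S$.

Relabeling does not change the law of the noise. Relabeling by $g$ exchanges the two solutions in (\ref{eqn:theta}): we have $\Theta(S,g)^g=\Theta(S,g^{-1})$, where the inverse is taken in each coordinate. Equivariance gives
\begin{equation}\label{eqn:swap}
v(g)=u(g^{-1}).
\end{equation}
Next let $\gamma$ be a permutation of $S$ that fixes $t_1$. Relabeling every view by $\gamma$ sends $\Theta(S,g)$ to $\Theta(S,\gamma g\gamma^{-1})$, so
\begin{equation}\label{eqn:conj}
u(\gamma g\gamma^{-1})=u(g).
\end{equation}
Choose such a $\gamma$ uniformly and independently of $g$, and put $g'=\gamma g\gamma^{-1}$. The point $(g_2')^{-1}(t_1)=\gamma(t_2)$ is uniform on $S\setminus\{t_1\}$. Thus $g'_2,\ldots,g'_n$ are independent and uniform subject only to $g'_2(t_1)\ne t_1$. This law is invariant under inversion. By (\ref{eqn:swap}) and (\ref{eqn:conj}),
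\[
\E v(g)=\E u(g^{-1})=\E u((g')^{-1})=\E u(g')=\E u(g).
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

\subsubsection{Proof Sketch}
Suppose that a polynomial-time estimator has $\rho:=\E\,\acc(\hat Z,Z^*)$ bounded away from zero along a subsequence. Step 1 chooses parameters for which Proposition \ref{prop:law} and Lemma \ref{lem:source} apply. Step 2 turns the estimator into an equivariant matching rule. Step 3 builds two tests from this rule and shows that they cannot both fail to distinguish $\p_0$ from $\p_1$.

\subsubsection{Step 1. Choosing the Parameters}
Since $\sigma^2\ge\log^{10}d$, condition (\ref{eqn:cond}) follows from
\begin{equation}\label{eqn:goal}
Q^2/B=O(\sigma^2d^{-\epsilon/2}).
\end{equation}

In case (a), take $b=1$, $h=0$, $L=n$, $N=\lfloor\sqrt d\rfloor$ and $K=\lfloor N^{1-\epsilon}\rfloor$. Then (\ref{eqn:param}) holds with $R=2$ and $Q=n$. Also $Q^2/B=O(n^2d^{-1/2+\epsilon/2})$, which gives (\ref{eqn:goal}).

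In case (b), take
\[
b=\lceil4/\epsilon\rceil,\qquad h_0=\lceil3\alpha b\rceil,\qquad\delta=\frac1{2h_0+b},\qquad N=\lfloor d^{1/(2b)}\rfloor,\qquad K=\lfloor N^{1-\delta}\rfloor.
\]
Let $h$ be the least positive integer with $K^{2h}\ge n$, and let $L=K^h$. For large $d$ we have $K\ge d^{1/(5b)}$, so $h\le h_0$. Pass to a further subsequence on which $h$ is constant. Then (\ref{eqn:param}) holds with a fixed $R$ and with $Q=N^h$. Using $K^{2h}\le nN^2$ and $N/K\le2N^\delta$, we get
\[
\frac{Q^2}B=K^{2h}N^{-b}\Big(\frac NK\Big)^{2h+b}=O(nN^{3-b})=O(nd^{-1/2+3\epsilon/8}),
\]
which gives (\ref{eqn:goal}). In both cases $n$, $d$ and the running time of Algorithm \ref{alg:main} are polynomial in $N$.

\subsubsection{Step 2. Symmetrizing the Estimator}
Given $X$, draw independent uniform permutations $\gamma_1,\ldots,\gamma_n$. Put the views of $X^\gamma$ in uniformly random order, run the estimator, and restore the order of the views. Let $f'$ be the matching with $(\hat Z_1\hat Z_2^\top)(t,f'(t))=1$, and return $f_X=\gamma_2^{-1}\circ f'\circ\gamma_1$. This rule runs in polynomial time. It is equivariant because the composition of $\gamma$ with a fixed relabeling is again uniform.

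Let $X\sim\mathcal M_0$. The estimator then receives a sample of (\ref{eqn:model}) with uniform $Z^*$. The positions of views $1$ and $2$ form a uniform pair that is independent of this sample. So the expected fraction of fixed points of $f_X$ is $\rho$. The law $\mathcal M_0$ is invariant when all views are relabeled by the same permutation. Equivariance therefore gives
\begin{equation}\label{eqn:null}
\p(f_X(t_1)=t_1)=\rho,\qquad\p(f_X(t_1)=t_2)=\frac{1-\rho}{d-1}.
\end{equation}

\subsubsection{Step 3. Putting Things Together}
Given $Y$, run Algorithm \ref{alg:main} to obtain $X$, and define the tests $\psi_r(Y)=\indic{f_X(t_1)=t_r}$ for $r=1,2$. Then
\begin{align*}
\rho&=\p_0(\psi_1=1)+o(1)&&\text{by Proposition \ref{prop:law} and (\ref{eqn:null})}\\
&=\p_1(\psi_1=1)+o(1)&&\text{by Lemma \ref{lem:source}}\\
&=\p_1(\psi_2=1)+o(1)&&\text{by Propositions \ref{prop:law} and \ref{prop:sym}}\\
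&=\p_0(\psi_2=1)+o(1)&&\text{by Lemma \ref{lem:source}}\\
&\le\frac1{d-1}+o(1)&&\text{by Proposition \ref{prop:law} and (\ref{eqn:null})}.
\end{align*}
This contradicts the choice of the subsequence. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
We let each edge have its own signal strength. Put $s=2\log d!/(d-1)$. For $e=\{j,k\}$ with $j<k$, put $\Xi_e=Z_j^*Z_k^{*\top}-J_d/d$, so that $\fnorm{\Xi_e}^2=d-1$. For $u\in[0,\infty)^E$, define
\[
F(u):=\frac1{\log d!}\,I\Big(Z^*;\big(\sqrt{su_e}\,\Xi_e+W_e\big)_{e\in E}\Big).
\]
Since $sw=\sigma^{-2}$, we have $F(w\one)=I(Z^*;X)/\log d!$. By Lemma \ref{lem:concave}, $F$ is concave and nondecreasing, and $\partial_eF(w\one)=m_e$.

\medskip\noindent\textbf{A single edge.}
Let $P$ be uniform on $\Pi_d$ and let $\Upsilon=\sqrt sP+W$. The entropy $H(P\mid\Upsilon)$ is at most the sum, over rows, of the entropy of a row of $P$ given the same row of $\Upsilon$. With independent standard Gaussians $\xi_1,\ldots,\xi_d$, each term equals
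\begin{align*}
\E\log\Big(1+\sum_{t\ge2}e^{\sqrt s(\xi_t-\xi_1)-s}\Big)&\le\E\log\big(1+d\,e^{-s/2-\sqrt s\xi_1}\big)\\
&\le\log2+\big((\log d-s/2)\vee0\big)+\sqrt s.
\end{align*}
The first step is Jensen's inequality given $\xi_1$. From $(d/e)^d\le d!\le d^{d-1}$ we get $\log d-1\le s/2\le\log d$. Together with $d!\ge d^{d/2}$, this yields
\[
H(P\mid\Upsilon)\le d\big(2+\sqrt{2\log d}\big)\le\eta_d\log d!.
\]

\medskip\noindent\textbf{The lower bound.}
Along a forest $T'$, the matrices $Z_j^*Z_k^{*\top}$ are independent and uniform. So its indicator vector satisfies $F(\one_{T'})\ge(1-\eta_d)|T'|$. Suppose that $0\le u_e\le\theta_e$ for all $e$. Take the random tree $T$ that defines the loads, and keep each of its edges with probability $u_e/\theta_e$. The resulting forest has $\E\one_{T'}=u$. By concavity,
\begin{equation}\label{eqn:lower}
F(u)\ge\E F(\one_{T'})\ge(1-\eta_d)\sum_eu_e.
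\end{equation}
The choice $u_e=w\wedge\theta_e$ and monotonicity give the lower bound in (\ref{eqn:mi}).

\medskip\noindent\textbf{The upper bound.}
The measurements are independent given $Z^*$, so
\[
I(Z^*;X)\le I\big(Z^*;(X_e)_{e\in E_w}\big)+\sum_{e\notin E_w}I(Z^*;X_e).
\]
The signals on $E_w$ are determined by those on a maximal forest of $E_w$. By Lemma \ref{lem:loads}, the first term is therefore at most $\sum_{e\in E_w}\theta_e\log d!$. Each remaining term is at most the expected Kullback--Leibler divergence between the conditional law of $X_e$ and the law of $J_d/d+\sigma W_e$. This is $(d-1)/(2\sigma^2)=w\log d!$, which proves (\ref{eqn:mi}).

\medskip\noindent\textbf{The estimation errors.}
A concave function lies below its tangent plane at $w\one$. With (\ref{eqn:lower}) and (\ref{eqn:mi}), this gives
\[
(1-\eta_d)\sum_e\theta_e\le F(\theta)\le\sum_e(w\wedge\theta_e)+\sum_em_e(\theta_e-w).
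\]
Rearranging and using $\sum_e\theta_e=n-1$ gives (\ref{eqn:aon}). \qed

\subsection{Proof of Theorem \ref{thm:intro}}
Part (ii) was deduced in Section \ref{sec:hard}, so we prove part (i). On the orthogonal complement of $\one$, the Laplacian of $G$ has mean $np$ times the identity. It is a sum of independent positive semidefinite matrices of norm at most $2$. By Lemma \ref{lem:chernoff} and Chebyshev's inequality, there is a deterministic $\lambda=(1-o(1))np$ such that the event
\[
\mathcal E:=\big\{\lambda_G\ge\lambda,\ |E|\le(1+o(1))n^2p/2\big\}
\]
has probability $1-o(1)$. On $\mathcal E$ the graph is connected, and Lemma \ref{lem:loads} gives $\theta_e\le\bar\theta:=2/\lambda$. Note that
\[
w/\bar\theta=(1+o(1))\frac{np}{4\sigma^2\log d}.
\]
Below, the errors $m_{jk}$ are computed given $G$.

\medskip\noindent\textbf{Above the threshold.}
Here $w\ge(1+\epsilon/5)\bar\theta$ for large $d$. On $\mathcal E$, inequality (\ref{eqn:aon}) gives $\bar\theta\sum_em_e\le5\eta_d(n-1)/\epsilon$. Draw $\hat Z$ from the posterior and put $D_j=\hat Z_j^\top Z_j^*$. Then
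\[
\fnorm{D_j-D_k}^2=\fnorm{\hat Z_j\hat Z_k^\top-Z_j^*Z_k^{*\top}}^2.
\]
Given $G$, this has expectation $2(d-1)m_{jk}$, because $\hat Z$ and $Z^*$ are independent and identically distributed given the data. By the variational definition of $\lambda_G$,
\[
1-\acc(\hat Z,Z^*)=\frac{\sum_{j<k}\fnorm{D_j-D_k}^2}{n(n-1)d}\le\frac{\sum_{\{j,k\}\in E}\fnorm{D_j-D_k}^2}{\lambda(n-1)d}.
\]
On $\mathcal E$, the conditional expectation of the right side is at most $\bar\theta\sum_em_e/(n-1)\le5\eta_d/\epsilon$, which tends to zero.

\medskip\noindent\textbf{Below the threshold.}
Here $w\le(1-\epsilon/5)\bar\theta$ for large $d$. On $\mathcal E$, inequality (\ref{eqn:aon}) gives
\begin{align*}
\frac\epsilon5\,\bar\theta\sum_e(1-m_e)&\le\sum_e(\theta_e-w)(1-m_e)+\sum_e(\bar\theta-\theta_e)\\
&\le\eta_dn+|E|\bar\theta-(n-1)\le o(n).
\end{align*}
So $\sum_e(1-m_e)=o(n^2p)$ on $\mathcal E$. By the Cauchy--Schwarz inequality, $\E[|E|\indic{\mathcal E^c}]=o(n^2p)$ as well. Exchangeability of the views then gives $\E[1-m_{12}\mid\{1,2\}\in E]\to0$. Deleting a measurement can only increase $m_{12}$, so $\E(1-m_{12})\to0$ without conditioning.

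Put $\Xi_{12}=Z_1^*Z_2^{*\top}-J_d/d$. Its posterior mean has expected squared norm $(d-1)\E(1-m_{12})$. For any estimator,
\[
\E\inner{\hat Z_1\hat Z_2^\top}{Z_1^*Z_2^{*\top}}=1+\E\inner{\hat Z_1\hat Z_2^\top}{\E[\Xi_{12}\mid X,G]}\le1+d\sqrt{\E(1-m_{12})}=o(d).
\]
The same bound holds for every pair of views. \qed

\subsection{Helper Lemmas and Proofs}\label{sec:helper}

\begin{proof}[Proof of Lemma \ref{lem:source}]
Suppose that the two acceptance probabilities differ by at least $\eta>0$ along a subsequence. We construct a test for hypergraphs with $K+R-1$ parts. This number is at most $N^{1-\delta/2}$ for large $N$, so $\PC_R$ applies.

A \emph{guess} consists of one vertex in each of the parts $1,2,K+1,\ldots,K+R-1$. There are $N^{R+1}$ guesses, and we process each one as follows. Rename vertices so that the guessed vertices in parts $1$ and $2$ have index $1$, and identify the first $K$ parts with $V$. Consider a nonempty set $A\subset V$ of at most $R$ vertices from distinct parts. Complete it with the guessed vertices of parts $K+1,\ldots,K+R-|A|$, and let $\chi_A$ indicate whether the completed set is a hyperedge. Different sets $A$ have different completions. Under $H_0$, the bits $\chi_A$ are thus independent and fair. Under $H_1$, given the clique and for the correct guess, $\chi_A=1$ when $A$ lies in the clique, and the other bits are independent and fair.

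Let $r=\lceil\log^{3/2}N\rceil$, $q=R^Rr$ and $\nu=\mu\sqrt q=O(\log^{-5/4}N)$. Let $\varphi$ be the standard Gaussian density. Under $\calN(\nu,1)$, the set $\{z:\varphi(z-\nu)>\frac32\varphi(z)\}$ has probability at most $e^{-c/\nu^2}=N^{-\omega(1)}$, for a constant $c>0$. Let $\varphi_1$ be the density of $\calN(\nu,1)$ conditioned on the complement of this set. For large $N$ we have $\varphi_1\le2\varphi$, so $\varphi_0:=2\varphi-\varphi_1$ is also a density. Draw $\zeta_A$ from $\varphi_{\chi_A}$. Rejection sampling does this in polynomial time with error $N^{-\omega(1)}$. A fair bit is mapped to $\calN(0,1)$, and the bit $1$ is mapped to $\calN(\nu,1)$, each up to total variation $N^{-\omega(1)}$. There are only polynomially many draws over all guesses, so the total error is $o(1)$.

Next draw independent standard Gaussians $\xi_1,\ldots,\xi_q$ for each $A$, with average $\bar\xi$. The $q$ variables $\zeta_A/\sqrt q+\xi_i-\bar\xi$ are independent Gaussians with variance $1$ and mean $0$ or $\mu$. Each $A$ is the set of entries of at most $R^R$ tuples in $V^R$, so these variables fill $r$ tensors. Tuples that contain two different vertices of one part are never planted, and they receive fresh noise. Finally, permute the vertices within each of the parts $3,\ldots,K$ uniformly, independently for each tensor. Under $H_0$ we obtain $r$ independent samples of $\p_0$. Under $H_1$ with the correct guess, we obtain $r$ independent samples of $\p_1$.

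Run $\psi$ on these tensors and on $r$ simulated samples of $\p_0$. Flag the guess if the two acceptance frequencies differ by more than $\eta/2$. By Hoeffding's inequality, a given guess is flagged under $H_0$ with probability at most $2e^{-\eta^2r/8}=N^{-\omega(1)}$. The same bound holds for missing the correct guess under $H_1$. The test that declares $H_1$ when some guess is flagged has both errors tending to zero. This contradicts $\PC_R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Put $\kappa=Q^2/B+1$ and $\Omega=I_B-J_B/B$. Note that $Q/B\le\sqrt\kappa$. We apply (\ref{eqn:trunc}) in four stages.

First, define $Q\times B$ matrices whose rows are standard unit vectors. Row $j$ of $A_y$ has its one at $c(j,y)$. Row $y'$ of $A'_k$ and row $k$ of $A''_{y'}$ have their ones at $c'(k,y')$. For each of these $3Q$ matrices, $A^\top A$ is a sum of $Q$ independent matrices of norm $1$, and its mean is $(Q/B)I_B$. Except with probability $3QB2^{-\Lambda}$, they all satisfy
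\[
\opnorm{A}^2\le6Q/B+\Lambda\le\beta_0:=7\sqrt\kappa\,\Lambda.
\]

Second, let $\Phi_y$ consist of the columns of $\Phi$ with first index $y$. It is the vertical stack of the blocks $\Phi_{yk}=A_y\Omega(A'_k)^\top$, whose norms are at most $\beta_0$ on the preceding event. Given $c$, these blocks are independent over $k$. The columns of each block are independent and centered, so $\E[\Phi_{yk}^\top\Phi_{yk}\mid c]\preceq(Q/B)I_Q$. Except with an additional probability $Q^22^{-\Lambda}$, for all $y$,
\[
\opnorm{\Phi_y}^2=\Big\|\sum_k\Phi_{yk}^\top\Phi_{yk}\Big\|_{\rm op}\le6Q^2/B+\beta_0^2\Lambda\le\beta_1:=55\kappa\Lambda^3.
\]

Third, let $\Gamma=\sum_{y'}A''_{y'}\Omega(A''_{y'})^\top$. The summands are independent and positive semidefinite, with mean $(1-1/B)I_Q$. Their norms are at most $\beta_0$ on the first event. Except with an additional probability $Q2^{-\Lambda}$, we have $\opnorm{\Gamma}\le6Q+\beta_0\Lambda$.

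Finally, given $c'$, the matrices $\Phi_y$ are independent over $y$, and
\[
\E\big[\Phi_y\Phi_y^\top\mid c'\big]_{(j,k),(j',k')}=\frac{\indic{j=j'}}B\sum_{y'}\Big(\indic{c'(k,y')=c'(k',y')}-\frac1B\Big).
\]
This matrix is $I_Q\otimes\Gamma/B$. Except with an additional probability $Q^22^{-\Lambda}$,
\[
\opnorm{\Phi}^2=\Big\|\sum_y\Phi_y\Phi_y^\top\Big\|_{\rm op}\le\frac{6Q}B(6Q+\beta_0\Lambda)+\beta_1\Lambda\le(36+42+55)\kappa\Lambda^4.
\]
The four failure probabilities sum to at most $6Q^2B2^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loads}]
The vector $\theta$ is the point of least Euclidean norm in the convex hull of the indicator vectors of spanning trees. Hence $\inner{\theta}{\one_{T_0}}\ge\|\theta\|^2$ for every spanning tree $T_0$. Equality holds on average for the random tree $T$. So $T$ is almost surely a minimum spanning tree for the weights $\theta$.

The endpoints of any $e\in E_z$ are joined within $T\cap E_z$. Otherwise the path between them in $T$ would contain an edge of load above $z$, and replacing that edge by $e$ would lower the weight. Thus $T\cap E_z$ is a maximal forest of $E_z$. Taking expectations proves the first claim.

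Let $\theta_{\max}=\max_e\theta_e>0$, and let $\calP$ be the partition of $[n]$ into the components of $\{e:\theta_e<\theta_{\max}\}$. By the preceding paragraph, $T$ spans each part with edges of load below $\theta_{\max}$. So it has exactly $|\calP|-1$ further edges, all between parts. Since $T$ uses an edge of load $\theta_{\max}$ with positive probability, $|\calP|\ge2$. Let $e(\calP)$ be the number of edges of $G$ between parts. They all have load $\theta_{\max}$, and therefore
\[
\theta_{\max}\,e(\calP)=|\calP|-1.
\]
At least $\lambda_G|C|(n-|C|)/n\ge\lambda_G(1-1/n)$ edges leave each part $C$. Since $|\calP|\le n$, we get $2e(\calP)\ge\lambda_G|\calP|(1-1/n)\ge\lambda_G(|\calP|-1)$. This gives $\theta_{\max}\le2/\lambda_G$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abbe} E.~Abbe and E.~Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.
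\bibitem{angles} J.-C.~Angl\`es d'Auriac, F.~Igl\'oi, M.~Preissmann and A.~Seb\H{o}. Optimal cooperation and submodularity for computing Potts' partition functions with a large number of states. \emph{Journal of Physics A}, 35, 2002.
\bibitem{bb} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020. arXiv:2005.08099.
\bibitem{bbh} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{even} B.~Even, C.~Giraud and N.~Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.
\bibitem{fujishige} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5, 1980.
\bibitem{gao} C.~Gao and A.~Y.~Zhang. Iterative algorithm for discrete structure recovery. \emph{Annals of Statistics}, 50, 2022.
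\bibitem{guo} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{huroyan} V.~Huroyan and G.~Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.
\bibitem{kothari} P.~K.~Kothari, S.~S.~Vempala, A.~S.~Wein and J.~Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023. arXiv:2303.00252.
\bibitem{li} Z.~Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.
\bibitem{ling} S.~Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. \emph{Applied and Computational Harmonic Analysis}, 60, 2022.
\bibitem{ma} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 43, 2015.
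\bibitem{nguyen} D.~Nguyen and A.~Y.~Zhang. A novel and optimal spectral method for permutation synchronization. arXiv:2303.12051, 2023.
\bibitem{niles} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}, 2020.
\bibitem{pachauri} D.~Pachauri, R.~Kondor and V.~Singh. Solving the multi-way matching problem by permutation synchronization. \emph{NeurIPS}, 2013.
\bibitem{payaro} M.~Payar\'o and D.~P.~Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.
\bibitem{steinhardt} J.~Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120, 2017.
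\bibitem{thorup} M.~Thorup. Fully-dynamic min-cut. \emph{Combinatorica}, 27, 2007.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{vassaux} L.~Vassaux and L.~Massouli\'e. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142, 2025.
\bibitem{wang} R.~Wang and J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\bibitem{wee} T.~L.~H.~Wee, K.~Y.~Yang, Z.~Fan and C.~Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.
\bibitem{yang} K.~Y.~Yang, T.~L.~H.~Wee and Z.~Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169, 2024.
\end{thebibliography}

\end{document}
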